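# Ideal Downward Refinement in Extensions of the $\mathcal{EL}$ Description Logic: A Classification

Claude

*Autonomous unpublished manuscript*

**Keywords:** Refinement Operators, Description Logics, OWL 2, Number Restrictions, Inductive Logic Programming

## Abstract

Ideal refinement operators are known to exist for the description logic $\mathcal{EL}$ and not to exist for $\mathcal{ALC}$. We determine exactly which extensions of $\mathcal{EL}$ by OWL 2 concept constructors (without datatypes and the universal role) have an ideal downward operator over a finite signature. With an empty knowledge base, there are two conditions. The language must have no negation, universal restrictions or at-most restrictions. If it has inverse roles, nominals or Self, it must also have both disjunction and qualified at-least restrictions. Ideality is thus lost in small extensions of $\mathcal{EL}$ and regained in the whole positive fragment. When counting is allowed on all roles, this fragment has a computable ideal operator under every universal first-order knowledge base, and under acyclic terminologies with role chains. We also prove a converse: a fragment of $\mathcal{ALCIQ}$ that is closed under renaming and the positive constructors has ideal operators under all universal knowledge bases if and only if its concepts are existential.

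## 1. Introduction

Top-down concept learners search for a definition by repeatedly specialising a hypothesis with a *refinement operator*. The operator is *ideal* if it returns finitely many refinements, all of them strictly more specific, and can reach every specialisation. The existence of such an operator is a basic question about any hypothesis language.

Lehmann and Hitzler (2008) answered it negatively for $\mathcal{ALC}$, $\mathcal{SHOIN}$ and $\mathcal{SROIQ}$. Lehmann and Haase (2009) answered it positively for $\mathcal{EL}$ with simple background knowledge, and asked which extensions of $\mathcal{EL}$ can be supported without giving up ideality.

These two results suggest that ideality disappears once a language becomes expressive enough. We show that this is not so. Adding nominals to $\mathcal{EL}$, as in $\mathcal{EL}^{++}$, already destroys it, and so does adding inverse roles or Self. Adding disjunction as well does not help, and neither does adding counting. Adding *both* restores ideality, even when all three harmful constructors are present. The reason is that disjunction and counting together can express lower bounds on the number of walks that leave an element. One such bound detects every enlargement of a given finite model that the language can see.

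Our contributions are as follows. All signatures are finite.

- We classify all extensions of $\mathcal{EL}$ by OWL 2 concept constructors, leaving out datatypes and the universal role (Theorem 4.3). The positive fragment is the unique largest one with an ideal downward operator.
- We construct a computable ideal operator for this fragment under every locally finite knowledge base, with counting allowed on all roles (Theorem 3.6). This covers universal first-order theories and acyclic terminologies with role chains. By contrast, $\mathcal{EL}$ has no ideal operator once a single role is symmetric.
- We go beyond the OWL 2 constructors. Among the fragments of $\mathcal{ALCIQ}$ closed under renaming and the positive constructors, exactly the existential ones have ideal operators under all universal knowledge bases (Corollary 4.6).

These are results on existence and computability. We do not claim that the operator is efficient.

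Section 2 fixes notation. The operator is constructed in Section 3, and the matching negative results are proved in Section 4. Section 5 discusses related work and Section 6 concludes. Routine proofs are in the appendix.

## 2. Preliminaries

### 2.1. Extensions of $\mathcal{EL}$

A signature consists of finite sets $N_C\neq\emptyset$, $N_R\neq\emptyset$ and $N_I$ of concept, role and individual names. Interpretations are defined as usual, without the unique name assumption. A *role* $R$ is a role name $r$ or an inverse $r^-$. We call $z$ an *$R$-neighbour* of $y$ if $(y,z)\in R^{\mathcal I}$.

$\mathcal{EL}$ concepts are built from $\top$ and concept names by $C\sqcap D$ and $\exists r.C$. For a set $\Gamma$ of the following eleven constructors, $\mathcal{EL}(\Gamma)$ is the extension of $\mathcal{EL}$ by $\Gamma$, with the standard semantics.

| constructor | syntax |
|---|---|
| $\bot,\ \sqcup,\ \neg,\ \forall$ | $\bot,\ C\sqcup D,\ \neg C,\ \forall R.C$ |
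| $\geq_q,\ \geq_u$ | ${\geq}n\,R.C$ and ${\geq}n\,R.\top$, for $n\geq1$ |
| $\leq_q,\ \leq_u$ | ${\leq}n\,R.C$ and ${\leq}n\,R.\top$, for $n\geq0$ |
| inv | inverse roles in all restrictions |
| nom, self | $\{a\}$ and $\exists r.\mathsf{Self}$ |

The subscripts stand for *qualified* and *unqualified*. Exact cardinalities, enumerations and restrictions $\exists r.\{a\}$ are regarded as abbreviations. Unlike OWL 2 DL, we allow counting and Self on every role.

We call $\Gamma$, and the concepts of $\mathcal{EL}(\Gamma)$, *positive* if $\Gamma$ contains none of $\neg,\forall,\leq_q,\leq_u$. The logic $\mathcal{ALCIQ}$ has all constructors except nom and self. For a word $\pi=R_1\cdots R_k$, we write $\exists\pi.C$ for $\exists R_1.\cdots\exists R_k.C$. The truth of a concept of role depth $d$ at $x$ depends only on the elements at distance at most $d$ from $x$.

Concepts are first-order formulas with equality and one free variable. In Sections 3 and 4.2, any such formula may serve as a concept. A *language* is a set of concepts, and $|C|$ is the length of $C$ over a fixed finite alphabet.

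The letters $M,N$ denote *pointed interpretations*, that is, interpretations with a distinguished element at which concepts are evaluated. Homomorphisms preserve concept names, role names, individual names and the point. We call $M$ a *substructure* of $N$, written $M\subseteq N$, if the domain of $M$ is contained in that of $N$ and the inclusion is a homomorphism. It is *induced* if it has all facts of $N$ on its domain.

A concept is *existential* if it is equivalent to a formula $\exists\bar y\,\psi$ with $\psi$ quantifier-free. Positive concepts are existential. An existential concept $C$ that is true in an induced substructure of $N$ is true in $N$. Conversely, if $C$ is true in $N$, then it is true in the substructure induced by the point, the named elements and witnesses for $\bar y$. The size of this substructure is bounded in terms of $C$ and the signature.

**Lemma 2.1** *Let $h:M\to N$ be a homomorphism and $F$ a positive concept true in $M$. Then $F$ is true in $N$ in each of these cases:*

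1. *$h$ is* locally injective, *that is, injective on the $R$-neighbours of $y$ for all $y$ and $R$;*
2. *all number restrictions in $F$ are unqualified, and $h(y)$ has at least as many $R$-neighbours as $y$, for all $y$ and $R$;*
3. *all numbers in $F$ equal 1.*

In particular, positive concepts are preserved along $\subseteq$.

An interpretation is a *tree* if the undirected multigraph with one edge for each role fact is a tree. The next lemma is standard (cf. Tobies, 2001).

**Lemma 2.2** *Every satisfiable $\mathcal{ALCIQ}$ concept is true at some node of a finite tree.*

### 2.2. Knowledge Bases

A *knowledge base* $\mathcal K$ is a finite set of first-order sentences. One is always implicitly present. A *model of $C$* is a pointed model of $\mathcal K$ in which $C$ is true. We write $D\sqsubseteq C$ if every model of $D$ is a model of $C$, and derive $\equiv$ and $\sqsubset$ as usual. We use three classes of knowledge bases.

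- *Basic* knowledge bases consist of inclusions between concept names, inclusions between role names, and disjointness, domain and range axioms with concept names. These are the axioms of Lehmann and Haase (2009), with inclusions read in the usual non-strict way.
- *Universal* knowledge bases consist of sentences $\forall\bar y\,\psi$ with $\psi$ quantifier-free. They include the basic ones, disjunctive Datalog programs, and all OWL 2 RL ontologies without datatypes, keys and anonymous individuals.
- *Acyclic terminologies* consist of role inclusions $R_1\circ\cdots\circ R_n\sqsubseteq R$ and, for each concept name $A$, at most one axiom $A\equiv D_A$ or $A\sqsubseteq D_A$ with $D_A$ positive. The concept names must admit an order in which each $A$ precedes the names in $D_A$.

**Definition 2.3** $\mathcal K$ is *locally finite* if for every model $N$ of $\mathcal K$ and every finite $M\subseteq N$, there is a finite model $M'$ of $\mathcal K$ with $M\subseteq M'\subseteq N$. □

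**Lemma 2.4** *Universal knowledge bases and acyclic terminologies are locally finite.*

### 2.3. Downward Refinement Operators

A *(downward) refinement operator* for a language $\mathcal L$ maps each $C\in\mathcal L$ to a set $\rho(C)\subseteq\mathcal L$ of concepts subsumed by $C$. It is *finite* if every $\rho(C)$ is finite, and *proper* if $D\in\rho(C)$ implies $D\sqsubset C$. It is *complete* if, whenever $D\sqsubset C$, a finite chain of refinements leads from $C$ to a concept equivalent to $D$. It is *ideal* if it has all three properties.

A *lower cover* of $C$ is a most general $D\in\mathcal L$ with $D\sqsubset C$. A *frontier* of $C$ is a finite set $\mathcal F\subseteq\mathcal L$ such that no member subsumes $C$, but every $D\in\mathcal L$ with $D\sqsubset C$ is subsumed by a member.

In the next two lemmas, $\mathcal L$ is closed under $\sqcap$. The first is essentially due to ten Cate et al. (2023a, Theorem 4 and its proof).

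**Lemma 2.5** *If every $C\in\mathcal L$ has a frontier $\mathcal F(C)$, then the following operator is ideal:*
$$\rho(C):=\{C\sqcap F\mid F\in\mathcal F(C)\}\ \cup\ \{D\in\mathcal L\mid D\sqsubset C,\ |D|\leq|C|\}.$$

**Lemma 2.6** *Let $C,E_1,E_2,\ldots\in\mathcal L$ with $C\not\sqsubseteq E_k$ for all $k$. Then $\mathcal L$ has no ideal operator if one of the following holds:*

1. *every $F\in\mathcal L$ that subsumes $C\sqcap E_k$ for infinitely many $k$ subsumes $C$;*
2. *no model of $C$ falsifies both $E_j$ and $E_k$ with $j\neq k$.*

## 3. An Ideal Refinement Operator for Counting Languages

We show that a concept has one lower cover for each of its minimal models, up to indistinguishability. The cover excludes that model and nothing that the language can tell apart from it.

### 3.1. Bases and Walks

Let $\mathcal R$ be either $N_R$ or the set of all roles. A *walk* of length $k$ in $M$ is a sequence $y_0R_1y_1\cdots R_ky_k$, where $y_0$ is the point, $R_i\in\mathcal R$, and $y_i$ is an $R_i$-neighbour of $y_{i-1}$.

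The *reachable part* of $M$ is the structure induced on the last elements of walks. Here an individual name is treated as a label of the element it denotes. A concept is *$\mathcal R$-local* if its truth depends only on the isomorphism type of the reachable part.

**Definition 3.1** A *counting language* is a set $\mathcal L$ of $\mathcal R$-local concepts that contains $\top$ and all concept names, and is closed under $\sqcap$, $\sqcup$ and ${\geq}n\,R$ for all $n\geq 1$ and $R\in\mathcal R$. □

Every $\mathcal{EL}(\Gamma)$ with $\sqcup,\geq_q\in\Gamma$ is a counting language, where $\mathcal R$ includes the inverses iff $\mathrm{inv}\in\Gamma$.

Fix a counting language $\mathcal L$. We write $M\preceq N$ if every concept of $\mathcal L$ that is true in $M$ is true in $N$. We write $M\approx N$ if $M\preceq N$ and $N\preceq M$.

A *basis* of $C$ is a finite set $\mathcal B$ of finite models of $C$ with the following property: every model $N$ of $C$ has a substructure $M$ that is isomorphic to a member of $\mathcal B$ and satisfies $M\preceq N$.

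**Lemma 3.2** *Every $C\in\mathcal L$ has a basis in each of these cases:*

1. *all concepts of $\mathcal L$ are positive and $\mathcal K$ is locally finite;*
2. *all concepts of $\mathcal L$ are existential and $\mathcal K$ is universal.*

**Proof** (1) For finite $M$, let $e_M(x)$ be the first-order formula saying that some injective homomorphism from $M$ sends the point to $x$.

Let $N$ be a model of $C$. Since $C$ is existential, it is true in a finite substructure of $N$. This lies in a finite model $M\subseteq N$ of $\mathcal K$, and $C$ is true in $M$ by Lemma 2.1. So every model of $C$ satisfies $e_M$ for some finite model $M$ of $C$. By compactness, there is a finite set $\mathcal B$ of finite models of $C$ with
$$\mathcal K\models\forall x\,\Big(C(x)\to\bigvee_{M\in\mathcal B}e_M(x)\Big).\tag{$*$}$$
As $M\subseteq N$ implies $M\preceq N$ by Lemma 2.1, $\mathcal B$ is a basis.

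(2) Every model $N$ of $C$ has an induced substructure $M$ of bounded size in which $C$ is true. It is a model of $\mathcal K$ because $\mathcal K$ is universal, and $M\preceq N$ because all concepts of $\mathcal L$ are existential. Up to isomorphism, there are finitely many such $M$. ■

A description logic cannot in general describe a finite model up to isomorphism, since it does not see most cycles. The following quantity makes up for this. The *weight* of an element is one plus the number of concept names true at it. Let $w_k(M)\in\mathbb N\cup\{\infty\}$ be the sum, over all walks of length at most $k$ in $M$, of the weight of the last element.

**Lemma 3.3** *For all $k,m\geq1$ there is $W_{k,m}\in\mathcal L$ that is true in $M$ iff $w_k(M)\geq m$.*

**Proof** Consider functions $f$ that assign a value in $\mathbb N\cup\{\infty\}$ to each element of each interpretation. Call $f$ *definable* if, for every $m\in\mathbb N$, the condition $f\geq m$ is expressed by a concept $[f\geq m]$ built from $\top$, $\bot$ and concept names by $\sqcap$, $\sqcup$ and ${\geq}n\,R$ with $R\in\mathcal R$.

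The constant 1 and the indicator functions of concept names are definable. If $f$ and $g$ are definable, then so is $f+g$:
$$[f+g\geq m]:=\bigsqcup_{i=0}^m\big([f\geq i]\sqcap[g\geq m-i]\big).$$

Next let $f$ be definable and $R\in\mathcal R$. Let $f^R(y)$ be the sum of $f(z)$ over the $R$-neighbours $z$ of $y$. For $m\geq1$ we have $f^R(y)\geq m$ iff $\sum_z\min(f(z),m)\geq m$, and
$$\sum_z\min(f(z),m)=\sum_{t=1}^m\big|\{z\mid f(z)\geq t\}\big|.$$
So $f^R$ is definable. Its concept $[f^R\geq m]$ is the disjunction, over all natural numbers $n_1,\ldots,n_m$ with sum $m$, of the conjunction of the concepts ${\geq}n_t\,R.[f\geq t]$ with $n_t>0$.

Regard $w_k$ as a function of the point. Then $w_0$ is the weight and $w_{k+1}=w_0+\sum_{R\in\mathcal R}w_k^R$, so every $w_k$ is definable.

Finally, simplify $[w_k\geq m]$ using $\bot\sqcap D\equiv\bot$, $\bot\sqcup D\equiv D$ and ${\geq}n\,R.\bot\equiv\bot$. For $k\geq1$ the result is not $\bot$, since it is true at any element with $m$ neighbours. Hence it does not contain $\bot$ and belongs to $\mathcal L$. ■

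**Lemma 3.4** *Let $M\subseteq N$, where $M$ has at most $b$ elements. If $w_b(N)\leq w_b(M)$, then $M\approx N$.*

**Proof** Every walk in $M$ is a walk in $N$, and the weight of its last element in $N$ is at least its weight in $M$. All weights are positive and $w_b(M)$ is finite. Hence $M$ and $N$ have the same walks of length at most $b$, with the same concept names at their last elements.

Every reachable element of $M$ ends a walk of length at most $b-1$. It therefore has the same concept names in $M$ and $N$, and the same $R$-neighbours for all $R\in\mathcal R$. Since $N_R\subseteq\mathcal R$, the two reachable parts are equal. The claim follows by locality. ■

### 3.2. Definition of the Operator

Let $\mathcal B$ be a basis of $C$, and let $b\geq1$ bound the sizes of its members. Call $M\in\mathcal B$ *minimal* if $M'\preceq M$ implies $M'\approx M$ for all $M'\in\mathcal B$.

For all $M,M'\in\mathcal B$ with $M'\not\preceq M$, choose $D_{M',M}\in\mathcal L$ true in $M'$ and false in $M$. For minimal $M$, put
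$$F_M:=W_{b,\,w_b(M)+1}\ \sqcup\bigsqcup_{M'\in\mathcal B,\ M'\not\preceq M}D_{M',M}.$$
The operator $\rho$ is that of Lemma 2.5, with $\mathcal F(C):=\{F_M\mid M\in\mathcal B\text{ minimal}\}$.

**Proposition 3.5** *Let $M\in\mathcal B$ be minimal. A model $N$ of $C$ falsifies $F_M$ iff $N\approx M$. Moreover, $\mathcal F(C)$ is a frontier of $C$, and the concepts $C\sqcap F_M$ are, up to equivalence, exactly the lower covers of $C$.*

**Proof** The concept $F_M$ belongs to $\mathcal L$ and is false in $M$. So it is false in every $N\approx M$.

Conversely, let $N$ be a model of $C$ that falsifies $F_M$. Take $M'\subseteq N$ with $M'\preceq N$ and, up to isomorphism, $M'\in\mathcal B$. Then $M'$ falsifies $F_M$. Hence $M'\preceq M$, since otherwise $D_{M',M}$ would be a disjunct of $F_M$ that is true in $M'$. By minimality, $M'\approx M$, and Lemma 3.3 gives $w_b(M')=w_b(M)$. Since $N$ falsifies the first disjunct of $F_M$, we get $w_b(N)\leq w_b(M')$. Lemma 3.4 yields $N\approx M'\approx M$.

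No $F_M$ subsumes $C$, as $M$ shows. Now let $D\in\mathcal L$ with $D\sqsubset C$. Some model of $C$ falsifies $D$. Hence some member of $\mathcal B$ does, and so does a minimal member $M$. Every model of $C$ that falsifies $F_M$ is indistinguishable from $M$, and so falsifies $D$. Thus $D\sqsubseteq F_M$, and $\mathcal F(C)$ is a frontier.

It follows that every lower cover is equivalent to some $C\sqcap F_M$. By the first claim, any two of these concepts are equivalent or incomparable. So each is a lower cover. ■

Up to equivalence, every ideal operator must return all lower covers. The first part of $\rho(C)$ therefore consists of exactly the unavoidable refinements.

**Theorem 3.6** *A counting language $\mathcal L$ has an ideal downward refinement operator in each of these cases:*

1. *its concepts are positive and $\mathcal K$ is locally finite;*
2. *its concepts are existential and $\mathcal K$ is universal.*

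*If $\mathcal L=\mathcal{EL}(\Gamma)$ with $\Gamma$ positive and $\sqcup,\geq_q\in\Gamma$, and $\mathcal K$ is locally finite, then $\rho(C)$ is computable from $C$ and $\mathcal K$.*

**Proof** Ideality follows from Lemma 3.2, Proposition 3.5 and Lemma 2.5.

To compute a basis, enumerate finite sets of finite models of $C$ together with first-order proofs, until a proof of $(*)$ appears. This also decides subsumption, since $C\sqsubseteq D$ iff $D$ is true in all members of a basis of $C$.

For finite $M$ and $M'$, consider the pairs consisting of the extensions in $M$ and in $M'$ of a concept of $\mathcal L$. There are finitely many. They can be computed, each with a defining concept, by closing the pairs of the atomic concepts under the constructors. Numbers exceeding both domain sizes all have the same effect, so this is a finite computation. It decides $M'\preceq M$ and yields $D_{M',M}$. Finally, the proof of Lemma 3.3 is effective. ■

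**Example 3.7** Let $\mathcal K=\emptyset$, let the signature be $\{A,r\}$, and let $\mathcal L=\mathcal{EL}(\sqcup,\geq_q,\mathrm{inv})$. Up to $\approx$, the only minimal model of $C=\exists r.\top$ is an unlabelled edge $x\to y$. Accordingly, $C$ has a single lower cover, which can be written as
$$C\sqcap\big(A\ \sqcup\ \exists r.A\ \sqcup\ \exists r^-.\top\ \sqcup\ \exists r.\exists r.\top\ \sqcup\ {\geq}2\,r.\top\ \sqcup\ \exists r.({\geq}2\,r^-.\top)\big).$$
It subsumes all the zigzag concepts $C\sqcap\exists(rr^-)^k.A$. A zigzag either keeps returning to $x$, so that $A$ holds at $x$, or reveals a second predecessor of a successor of $x$. Saying this takes both disjunction and counting. □

## 4. Limits of Ideal Refinement

Example 3.7 indicates that a larger language may repair a failure of ideality. A negative result for one language therefore does not automatically extend to its superlanguages, and each proof below has to cover a whole range of them.

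### 4.1. The OWL 2 Constructors

Fix $A\in N_C$ and $r\in N_R$. If $\mathrm{nom}\in\Gamma$, we assume that there is some $a\in N_I$.

**Proposition 4.1** *If $\Gamma$ is not positive, then $\mathcal{EL}(\Gamma)$ has no ideal operator for $\mathcal K=\emptyset$.*

**Proof** Suppose first that $\neg\in\Gamma$ or $\leq_q\in\Gamma$. Put
$$H_k:=\exists r^k.\top\sqcap{\leq}0\,r.(\exists r^k.\top),$$
writing $\neg\exists r$ for ${\leq}0\,r$ if necessary. This concept says that the longest $r$-walk has length exactly $k$, so the $H_k$ are pairwise disjoint. If $\neg\in\Gamma$, take $C:=\top$ and $E_k:=\neg H_k$. Otherwise take $C:={\leq}1\,r.\top$ and $E_k:={\leq}0\,r.H_k$. Finite paths show that $C\not\sqsubseteq E_k$, and Lemma 2.6(2) applies.

In the remaining case, $\Gamma$ contains $\forall$ or $\leq_u$, and all its constructors are monotone in their concept arguments. Take $C:=\top$, and take $E_k:=\forall r^k.A$ or $E_k:={\leq}k\,r.\top$, respectively.

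Let $F\in\mathcal{EL}(\Gamma)$ with $\top\not\sqsubseteq F$. Replace its nominals and Self concepts by $\bot$. By monotonicity, this gives an $\mathcal{ALCIQ}$ concept $F'\sqsubseteq F$. So $\neg F'$ is satisfiable, and by Lemma 2.2, $F'$ is false at a node $x$ of a finite tree.

Let all individual names denote a new isolated element. The tree has no loops and no named nodes, so $F$ is false at $x$ as well. But $E_k$ is true at $x$ as soon as $k$ is at least the size of the tree. Hence $F$ subsumes only finitely many $E_k$, and Lemma 2.6(1) applies. ■

**Proposition 4.2** *Let $\Gamma$ be positive with $\{\sqcup,\geq_q\}\not\subseteq\Gamma$. Then $\mathcal{EL}(\Gamma)$ has no ideal operator in each of these cases:*

1. *$\mathcal K=\emptyset$ and $\Gamma$ contains self, nom or inv;*
2. *$\mathcal K$ consists of the single axiom that $r$ is symmetric.*

**Proof** (1) Choose one of the three constructors that lies in $\Gamma$. The *loop case* has $\pi:=r$, with $C_0:=\exists r.\mathsf{Self}$ for self and $C_0:=\{a\}\sqcap\exists r.\{a\}$ for nom. The *inverse case* has $\pi:=rr^-$. Put $E_k:=\exists\pi^k.A$.

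Say that $\Gamma$ is of *type II* if $\geq_u\in\Gamma$ and $\geq_q\notin\Gamma$, and of *type I* otherwise. The table defines a concept $C$ and a model $M$ of it with point $x$. Arrows are $r$-edges.

| type and case | $C$ | edges of $M$ |
|---|---|---|
| I, loop | $C_0$ | $x\to x$ |
| I, inverse | $\exists r.\top$ | $x\to y$ |
| II, loop | $C_0\sqcap{\geq}2\,r.\top$ | $x\to x,\ x\to u$ |
| II, inverse | ${\geq}2\,r.\top\sqcap\exists r.({\geq}2\,r^-.\top)$ | $u\leftarrow x\to y\leftarrow z$ |

All concept names and all other role names are empty in $M$. Individual names denote distinct additional isolated elements, except that $a$ denotes $x$ if nom was chosen. Since $A$ is empty in $M$, we have $C\not\sqsubseteq E_k$.

There is a locally injective homomorphism from $M$ to every model of $C$. In type II, the number restrictions in $C$ supply the images of $u$ and $z$. By Lemma 2.1(1), every positive concept true in $M$ subsumes $C$.

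Now let $F\in\mathcal{EL}(\Gamma)$ subsume $C\sqcap E_k$ for some $k\geq2$ larger than the role depth of $F$. By Lemma 2.6(1), it suffices to show that $F$ is true in $M$.

Extend $M$ to $N$ by a simple path that starts at $x$ and spells $\pi^k$. All its elements after $x$ are new, except that in type II its first edge is $x\to u$. Labelling the last element with $A$ gives a model of $C\sqcap E_k$, and hence of $F$. That element has distance at least $k$ from $x$, so $F$ is already true in $N$ without the label.

Define a homomorphism $h:N\to M$ that fixes the isolated elements. In the loop case, it sends all other elements to $x$. In the inverse case, it sends those at even distance from $x$ to $x$, and those at odd distance to $y$. There are three possibilities.

- *Type II.* In the loop case, every element of $N$ has at most two successors and one predecessor, and $x$ has that many in $M$. In the inverse case, the elements sent to $x$ have at most two successors and no predecessor. Those sent to $y$ have at most two predecessors and no successor. So Lemma 2.1(2) applies.
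- *Type I with $\geq_q\notin\Gamma$.* Then $F$ has no number restrictions, and Lemma 2.1(3) applies.
- *Type I with $\geq_q\in\Gamma$.* Then $\sqcup\notin\Gamma$. Labelling $x$ with $A$ in $M$ gives a model of $C\sqcap E_k$, and hence of $F$. As $F$ has no disjunction, each of its subconcepts is true at some element of this model. No element there has two $R$-neighbours for any $R$. So all numbers in $F$ equal 1, and Lemma 2.1(3) applies.

In each case $F$ is true in $M$.

(2) Use the inverse case, writing $r$ for $r^-$ and closing $r$ under symmetry in all interpretations constructed. They are then models of $\mathcal K$, and $M$ still maps locally injectively to every model of $C$. In type I, every element of $M$ still has at most one $R$-neighbour for each $R$. In type II, every element of $N$ has at most two $r$-neighbours, while $x$ and $y$ have two in $M$. So the same argument applies. ■

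**Theorem 4.3** *Let $\Gamma$ be any set of the eleven constructors, with $N_I\neq\emptyset$ if $\mathrm{nom}\in\Gamma$.*

1. *The following are equivalent:*
   - *(a) $\mathcal{EL}(\Gamma)$ has an ideal downward operator for the empty knowledge base;*
   - *(b) it has one for every basic knowledge base;*
   - *(c) $\Gamma$ is positive, and if it contains inv, nom or self, then it contains both $\sqcup$ and $\geq_q$.*
2. *The following are equivalent:*
   - *(a) $\mathcal{EL}(\Gamma)$ has an ideal downward operator for every universal knowledge base;*
   - *(b) it has one for every locally finite knowledge base;*
   - *(c) $\Gamma$ is positive and contains both $\sqcup$ and $\geq_q$.*

**Proof** In both parts, (b) implies (a), using Lemma 2.4 in part 2. Propositions 4.1 and 4.2 show that (a) implies (c). Theorem 3.6 shows that (c) implies (b) whenever $\sqcup,\geq_q\in\Gamma$.

It remains to treat $\Gamma\subseteq\{\bot,\sqcup,\geq_q,\geq_u\}$ with $\mathcal K$ basic. Individual names can be ignored here. Given $C$, choose $b$ such that every pointed interpretation satisfying $C$ has an induced substructure satisfying $C$ with at most $b$ elements.

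Up to equivalence, only finitely many concepts have role depth at most $b$ and numbers at most $b$. Let $\mathcal F$ consist of representatives of those that do not subsume $C$. By Lemma 2.5, it suffices to show that $\mathcal F$ is a frontier.

Let $D\sqsubset C$, and take a model of $C$ that falsifies $D$. Unravel it forwards. The new elements are the sequences $y_0\cdots y_n$ that start at the point and in which each $(y_i,y_{i+1})$ belongs to some role name. A sequence carries the concept names of $y_n$, and is an $s$-successor of $y_0\cdots y_{n-1}$ iff $(y_{n-1},y_n)$ belongs to $s$. This preserves the axioms of $\mathcal K$ and the truth values of $C$ and $D$.

Take an induced substructure $M$ of the unravelling that satisfies $C$ and has at most $b$ elements. It is a model of $\mathcal K$ and falsifies $D$. It has no directed walk of length $b$ and no element with $b$ successors.

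Obtain $D'$ from $D$ by replacing every subconcept in the scope of $b$ restrictions by $\top$, and every number above $b$ by $b$. Then $D\sqsubseteq D'$, and $D'$ is still false in $M$. So $D'$ is equivalent to a member of $\mathcal F$. ■

For example, with $\mathcal K=\emptyset$, the two ends of the chain
$$\mathcal{EL}\ \subseteq\ \mathcal{EL}(\mathrm{nom})\ \subseteq\ \mathcal{EL}(\mathrm{nom},\sqcup,\geq_u)\ \subseteq\ \mathcal{EL}(\mathrm{nom},\sqcup,\geq_q)$$
have ideal operators, and the two languages in the middle do not.

**Remark 4.4** Local finiteness cannot simply be dropped from Theorem 3.6. Let $\mathcal K=\{\top\sqsubseteq\exists r.\top\}$. Let $M$ consist of disjoint unlabelled infinite $r$-paths, starting at the point and at each named element. Then $M$ maps locally injectively to every model of $\mathcal K$.

Suppose a positive concept of role depth less than $k$ subsumes $\exists r^k.A$. It is true in $M$ with an $A$ added at distance $k$ from the point, hence in $M$, and so it subsumes $\top$. By Lemma 2.6(1), no positive $\mathcal{EL}(\Gamma)$ has an ideal operator for this $\mathcal K$. □

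### 4.2. Arbitrary Constructors

One might hope to enlarge the positive fragment by a restricted form of universal quantification, such as $\exists r.\top\sqcap\forall r.C$. The next theorem rules this out if all universal knowledge bases are to be supported. A *copy* of a concept is obtained by injectively renaming its concept and role names.

**Theorem 4.5** *Let $\varphi$ be a concept without individual names that is local with respect to the set of all roles. Suppose that $\varphi$ is false in some finite $N$ but true in an induced substructure $M$ of $N$.*

*Then there are a finite signature and a universal knowledge base $\mathcal K$ with the following property. Let $\mathcal L$ be any language over this signature that contains $\top$, the concept names and all copies of $\varphi$, and is closed under $\sqcap$, $\sqcup$ and existential restrictions. Then $\mathcal L$ has no ideal operator for $\mathcal K$.*

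**Proof** The idea is to use overlapping copies of $N$ to make $\varphi$ detect the end of a path.

Add the missing elements to $M$ one at a time, and consider a step at which $\varphi$ turns from true to false. We may thus assume that $M$ has domain $\{0,\ldots,n\}$, that $N$ has domain $\{0,\ldots,n+1\}$, and that the point is $0$.

Let $m:=n+2$. For each $j\in\mathbb Z_m$, take a disjoint copy $\sigma_j$ of the signature of $\varphi$, with corresponding copies $\varphi_j$, $M_j$ and $N_j$. Add a role name $s$ and concept names $P_j$ for $j\in\mathbb Z_m$.

A *$j$-window* is a tuple $(z_0,\ldots,z_n)$ with $P_j(z_0)$ and $s(z_p,z_{p+1})$ for all $p<n$. The knowledge base $\mathcal K$ states the following for each $j$.

- **(K1)** Every $s$-successor of an element of $P_j$ is in $P_{j+1}$.
- **(K2)** For every $j$-window, $p\mapsto z_p$ is an isomorphism from $M_j$ to the $\sigma_j$-structure induced on $\{z_0,\ldots,z_n\}$.
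- **(K3)** For every $j$-window, each element outside it that is linked to some $z_p$ by a role name of $\sigma_j$, in either direction, is an $s$-successor of $z_n$.

These are finitely many universal sentences. For $k\geq1$, put
$$G:=\bigsqcup_{j\in\mathbb Z_m}(P_j\sqcap\varphi_j),\qquad C:=P_0\sqcap\exists s^n.\top,\qquad E_k:=\exists s^{k+n+1}.\top\ \sqcup\bigsqcup_{0\leq i<k}\exists s^i.G.$$
We verify the hypotheses of Lemma 2.6(2).

*First, $C\not\sqsubseteq E_k$.* On $\mathbb N$, let $s$ be the successor relation and let $P_j$ be the residue class of $j$ modulo $m$. Interpret $\sigma_j$ by placing a copy of $N_j$ on each block $\{i,\ldots,i+n+1\}$ with $i\in P_j$, via $p\mapsto i+p$. For fixed $j$, these blocks are disjoint. Let $Z_k$ be the substructure induced on $\{0,\ldots,k+n\}$, with point $0$.

The $j$-windows of $Z_k$ are the tuples $(i,\ldots,i+n)$ with $i\leq k$ and $i\in P_j$. So $Z_k$ satisfies $\mathcal K$ and $C$. For $i<k$ with $i\in P_j$, the whole block of $i$ is present, and $\varphi_j$ is false at $i$ by locality. There is no $s$-walk of length $k+n+1$. Hence $Z_k$ falsifies $E_k$.

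*Second, a model of $C$ that falsifies $E_k$ satisfies $E_l$ for all $l>k$.* In such a model, take a longest $s$-walk from the point. Its length is $i+n$ for some $0\leq i\leq k$. By (K1), its last $n+1$ elements form a $j$-window $(z_0,\ldots,z_n)$ with $j=i\bmod m$.

By maximality, $z_n$ has no $s$-successor. So by (K3), no $\sigma_j$-edge links the window to an element outside it. By (K2) and locality, $\varphi_j$ is true at $z_0$. Thus the point satisfies $\exists s^i.G$, which is a disjunct of $E_l$. ■

In the following corollary, concepts draw on an infinite supply of names. For a finite signature, $\mathcal L$ is restricted to the concepts over that signature.

**Corollary 4.6** *Let $\mathcal L$ be a set of $\mathcal{ALCIQ}$ concepts that contains $\top$ and all concept names. Suppose it is closed under copies, $\sqcap$, $\sqcup$, and ${\geq}n\,R$ for all $n\geq1$ and all roles $R$. The following are equivalent:*

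1. *$\mathcal L$ has an ideal downward operator for every finite signature and every universal knowledge base;*
2. *every concept of $\mathcal L$ is existential.*

**Proof** Theorem 3.6(2) shows that (2) implies (1).

Conversely, suppose $\varphi\in\mathcal L$ is not existential. The Łoś–Tarski theorem states that a first-order formula is existential iff its truth in an induced substructure always implies its truth in the whole structure (see Hodges, 1993). So $\varphi$ is false in some $N$ and true in an induced substructure of $N$.

Let $B$ be a fresh concept name. Let $\varphi^B$ be the $\mathcal{ALCIQ}$ concept obtained by relativising every restriction in $\varphi$ to $B$. Then $B\sqcap\varphi^B\sqcap\neg\varphi$ is satisfiable, so it has a finite model by Lemma 2.2. There $\varphi$ is false, while it is true in the substructure induced on $B$. Theorem 4.5 now refutes (1). ■

## 5. Related Work

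The study of ideal operators goes back to van der Laag and Nienhuys-Cheng (1994), who ruled them out for $\theta$-subsumption. Lemma 2.6 follows the pattern of their argument. In Inductive Logic Programming, ideality has been recovered by changing the generality order through the object identity assumption (see Fanizzi et al., 2003). Counting plays a comparable part here, since it prevents elements from being merged, but the order remains ordinary subsumption.

For description logics, the closest results are those of Lehmann and Hitzler (2008) and Lehmann and Haase (2009). Their non-existence and existence statements are instances of Theorem 4.3. Kriegel (2018; 2021) computed the lower covers of $\mathcal{EL}$ concepts, and showed that general TBoxes can destroy ideality (Kriegel, 2019). Remark 4.4 is in the same spirit.

The reduction of ideality to frontiers is taken from ten Cate et al. (2023a). Zigzag obstructions are familiar from the theory of homomorphism dualities (Nešetřil & Tardif, 2000), and ten Cate et al. (2023b) discuss refinement of conjunctive queries. We do not claim the negative result for plain $\mathcal{ELI}$ as new. Proposition 4.2 and Theorem 3.6 determine exactly which added constructors remove the obstruction.

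Ten Cate, Koudijs and Ozaki (2024) classify fragments of $\mathcal{ALCIQ}$ by a different property, the existence of finite characterisations by examples. That property passes to sublanguages, which ideality does not. They also give an ideal *upward* operator for $\mathcal{EL}(\geq_q)$, and they use small substructures as in Lemma 3.2.

It is well known that counting logics determine numbers of walks (see, e.g., Dell et al., 2018). Our construction uses positive definitions of lower bounds on these numbers to isolate minimal models. We are not aware of an earlier ideal downward operator for the languages of Theorem 3.6.

## 6. Conclusions and Future Work

We have answered the question of Lehmann and Haase for all OWL 2 concept constructors other than datatypes and the universal role. The largest such extension of $\mathcal{EL}$ with an ideal downward operator is the whole positive fragment. With counting on all roles, it keeps this property under all locally finite knowledge bases, including some under which $\mathcal{EL}$ loses it. Within $\mathcal{ALCIQ}$, and under the closure conditions of Corollary 4.6, the boundary is exactly the class of existential concepts.

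The operator enumerates models and small concepts, so a practical version remains to be found. It is also open how the classification changes with datatypes or the universal role, and which non-existential constructors are harmless when the knowledge base is empty.

## References

ten Cate, B., Funk, M., Jung, J. C., & Lutz, C. (2023a). SAT-based PAC learning of description logic concepts. *Proc. of IJCAI 2023*. arXiv:2305.08511.

ten Cate, B., Funk, M., Jung, J. C., & Lutz, C. (2023b). Fitting algorithms for conjunctive queries. *SIGMOD Record*, *52*(4).

ten Cate, B., Koudijs, R., & Ozaki, A. (2024). On the power and limitations of examples for description logic concepts. *Proc. of IJCAI 2024*. arXiv:2412.17345.

Dell, H., Grohe, M., & Rattan, G. (2018). Lovász meets Weisfeiler and Leman. *Proc. of ICALP 2018*.

Fanizzi, N., Ferilli, S., Di Mauro, N., & Basile, T. M. A. (2003). Spaces of theories with ideal refinement operators. *Proc. of IJCAI 2003* (pp. 527–532).

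Hodges, W. (1993). *Model theory*. Cambridge University Press.

Kriegel, F. (2018). *The distributive, graded lattice of $\mathcal{EL}$ concept descriptions and its neighborhood relation*. LTCS-Report 18-10. arXiv:1901.05919.

Kriegel, F. (2019). *Constructing and extending description logic ontologies using methods of formal concept analysis*. Doctoral dissertation, TU Dresden.

Kriegel, F. (2021). Navigating the $\mathcal{EL}$ subsumption hierarchy. *Proc. of DL 2021*.

van der Laag, P. R. J., & Nienhuys-Cheng, S.-H. (1994). Existence and nonexistence of complete refinement operators. *Proc. of ECML 1994* (pp. 307–322).

Lehmann, J., & Haase, C. (2009). Ideal downward refinement in the $\mathcal{EL}$ description logic. *Proc. of ILP 2009*.

Lehmann, J., & Hitzler, P. (2008). Foundations of refinement operators for description logics. *Proc. of ILP 2007* (pp. 161–174).

Nešetřil, J., & Tardif, C. (2000). Duality theorems for finite structures. *J. Combinatorial Theory, Series B*, *80*, 80–97.

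Tobies, S. (2001). PSPACE reasoning for graded modal logics. *J. Logic and Computation*, *11*, 85–106.

## A. Appendix

### A.1. Omitted Proofs

**Proof of Lemma 2.1** We show by induction that a subconcept of $F$ true at $y$ is true at $h(y)$. Homomorphisms preserve concept names, nominals and loops. The steps for $\top$, $\bot$, $\sqcap$, $\sqcup$ and $\exists$ are immediate.

Consider ${\geq}n\,R.D$. In case 1, the $n$ witnesses have distinct images, which satisfy $D$ by induction. In case 2, $D=\top$ and the assumption on neighbours applies. In case 3, the restriction is $\exists R.D$. ■

**Proof of Lemma 2.2** Take a pointed interpretation that satisfies the concept, and view each role fact as an edge of a directed multigraph. Form the universal cover. Its nodes are the walks from the point, traversing edges in either direction, in which no step is immediately undone. Each node carries the concept names of its last element. This is a tree. For every role $R$, the projection is a bijection on $R$-neighbours, so it preserves the truth values of all $\mathcal{ALCIQ}$ concepts.

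Let $m\geq1$ exceed all numbers in the concept. At each node, group the children by the connecting role and by the set of subconcepts they satisfy. Keep $m$ members of each group, or all of them if there are fewer, and delete the others with their descendants. By induction on subconcepts, truth values at the surviving nodes do not change.

The tree is now finitely branching. Deleting the nodes beyond the role depth of the concept makes it finite. ■

**Proof of Lemma 2.4** Let $N$ be a model of $\mathcal K$ and let $M\subseteq N$ be finite. If $\mathcal K$ is universal, take the substructure of $N$ induced on the domain of $M$.

If $\mathcal K$ is an acyclic terminology, enlarge $M$ inside $N$ in three stages.

1. Process the concept names that have an axiom, in the given order. For each element $y$ currently in $A$, add finitely many elements and facts of $N$ that make $D_A$ true at $y$, using only names that occur in $D_A$. This enlarges neither $A$ nor any earlier name. So all inclusions $A\sqsubseteq D_A$ hold at the end.
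2. Close the roles under the role inclusions. This adds no elements.
3. Process the axioms $A\equiv D_A$ in reverse order, enlarging $A$ to the current extension of $D_A$.

Every added fact holds in $N$; in stage 3 this follows from Lemma 2.1. Stages 2 and 3 only enlarge the extensions of the concepts $D_A$, and do not change any name whose axiom is an inclusion. In stage 3, the extension of $D_A$ does not change after $A$ has been processed. The result is a finite model of $\mathcal K$. ■

**Proof of Lemma 2.5** The operator is finite and proper. Let $D\sqsubset C_0$. As long as $D\sqsubset C_i$ and $|C_i|<|D|$, choose $F\in\mathcal F(C_i)$ with $D\sqsubseteq F$, and put $C_{i+1}:=C_i\sqcap F$. Then $D\sqsubseteq C_{i+1}$, $C_{i+1}\in\rho(C_i)$ and $|C_{i+1}|>|C_i|$. So the process stops, with $C_i\equiv D$ or $D\in\rho(C_i)$. ■

**Proof of Lemma 2.6** Condition 2 implies condition 1. Indeed, for $j\neq k$, every model of $C$ then satisfies $C\sqcap E_j$ or $C\sqcap E_k$.

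Assume condition 1, and let $\rho$ be ideal. Each $C\sqcap E_k$ is strictly subsumed by $C$. By completeness, it is subsumed by a member of $\rho(C)$. By finiteness, a single $F\in\rho(C)$ subsumes infinitely many of them. Then $C\sqsubseteq F$, contradicting properness. ■
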